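\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Generic existence of pure-strategy equilibria in Bayesian games and auctions with correlated types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian games with compact metric action spaces, atomless types, and a prior that has a density with respect to the product of its marginals. Among payoffs that are continuous in actions, a residual set gives games in which equilibria exist and are all pure. When types are Euclidean with a positive density, and payoffs are twice continuously differentiable in own type and satisfy a strict single-crossing condition, it is enough to perturb the prior. For private-value auctions we find the exact smoothness at which this principle fails. With any number $n\ge2$ of bidders, the first-price and all-pay auctions have a pure-strategy equilibrium for a residual set of positive $C^r$ densities if and only if $r<2$. The existence part extends to multi-unit pay-as-bid auctions.
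\end{abstract}

\noindent\textbf{Keywords}: Bayesian game; Correlated types; Pure-strategy equilibrium; Genericity; Auction

\section{Introduction}

Most applications of Bayesian games describe behavior by a function from types to actions. A bidder's value determines her bid, and a firm's cost determines its output. In the same applications, types are often correlated, because values and costs have common causes. One would therefore like to know whether games with arbitrarily correlated types can be expected to have equilibria in pure strategies.

Behavioral-strategy equilibria exist under mild conditions. \citet{MW} and \citet{Balder} obtained them for continuous payoffs and absolutely continuous information, and \citet{JS} obtained them for private-value auctions. Atomless types do not suffice to remove the randomization. \citet{RR} gave a counterexample with two actions and correlated types, and \citet{KRS} gave one with an interval of actions and independent types.

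\citet{HSSZ} restored existence through the condition of ``decomposable coarser payoff-relevant information'' (DCPI). It requires a finite decomposition of the density-weighted payoffs, in which the terms that involve actions depend on only part of each player's type. Their necessity result concerns existence in \emph{every} game of a class. It leaves open how common the bad games are. If no structure is placed on the correlation, is the absence of a pure-strategy equilibrium the rule or the exception?

We show that it is the exception, and we identify a limit to this statement. Throughout, types are atomless, information is absolutely continuous, and ``generic'' refers to a residual set.

Theorem~\ref{thm:payoffs} fixes the prior and arbitrary compact metric action spaces. For generic payoffs that are continuous in actions, almost every type has a unique best reply, whatever strategies the opponents use. Hence equilibria exist and are all pure. With Euclidean actions, Lipschitz payoffs and a bounded density, the conclusion also holds in the measure-theoretic sense of prevalence (Proposition~\ref{prop:prevalent}).

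In an auction or an oligopoly, the form of the payoffs is dictated by the application, and the natural object to perturb is the prior. Theorem~\ref{thm:priors} treats Euclidean types and fixed valuations that are twice continuously differentiable in own type. For $r<2$, it gives one residual set of positive $C^r$ densities that works for all mechanisms at once, including discontinuous ones. Under these priors, any two best replies of almost any type yield the same payoff against almost every type profile of the opponents, and the same expected derivative of payoff in own type. In games with continuous payoffs, strict single crossing in own action and own type then gives pure-strategy equilibria. For a given smooth game, these conclusions hold for every $r\le\infty$.

Theorem~\ref{thm:auction} applies this result to private-value auctions and shows that the bound on $r$ is exact. For $r<2$ and a generic positive $C^r$ density, the first-price, all-pay and multi-unit pay-as-bid auctions have equilibria, all of them pure. In contrast, for each number $n\ge2$ of bidders there is an open set of positive $C^2$ densities, containing smooth ones, on which neither the first-price nor the all-pay auction has any pure-strategy equilibrium, monotone or not.

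The difficulty in the positive results is that the opponents' strategies react to a perturbation. Under correlation, they can move a player's interim payoffs through an infinite-dimensional family of functions of her type, and may thereby restore her indifference. We use a small, rapidly oscillating random perturbation that defeats the whole family. How smooth it can be depends on the metric entropy of the family. For arbitrary mechanisms, the relevant entropy is that of convex functions, which produces the threshold $2$.

One branch of the literature obtains pure strategies from special information structures. \citet{Harsanyi} adds independent payoff shocks, while \citet{RR} and \citet{MW} use independent or conditionally independent types. \citet{HS} and \citet{HSSZ} use coarseness conditions. \citet{deCastro12} obtains pure-strategy equilibria in multi-unit auctions with correlated types under a richness condition that separates preferences from beliefs. Our perturbations have the same purpose as Harsanyi's shocks, but they are functions of the given types. No coordinate is added, and a single real number may determine both a player's preferences and her beliefs.

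A second branch uses order or potential structures; see \citet{Athey}, \citet{Reny}, \citet{MT} and \citet{EH}. For first-price auctions, \citet{RZ} prove the existence of monotone equilibria under affiliation. \citet{deCastro07} shows that affiliated distributions form a small set, so that result does not address generic priors.

Our methods have antecedents in optimal transport. Category arguments give generic uniqueness of optimal plans for fixed marginals \citep[Appendix~A]{MR}. \citet{PS} and \citet{BPS} study, in Baire terms among others, measures under which all Lipschitz convex functions are differentiable almost everywhere. The functional $\kappa$ below is similar in spirit to the measure of irregularity in the latter paper. Our nonexistence proof exploits the familiar fact that a transport problem without the twist condition may force mass to split.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:replies} defines the properties of best replies that we use. Section~\ref{sec:exist} states the general existence results. Section~\ref{sec:auction} treats auctions. All longer proofs are in Section~\ref{sec:appendix}.

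\section{General Bayesian games}\label{sec:model}

\paragraph{Players} There are $n\ge2$ players, indexed by $i\in I=\{1,\dots,n\}$.

\paragraph{Types} Player $i$'s type lies in an atomless probability space $(T_i,\cT_i,\lambda_i)$. Put $T=\prod_iT_i$ and $\lambda_{-i}=\otimes_{j\ne i}\lambda_j$. The prior $\lambda$ has a density $q$ with respect to $\otimes_i\lambda_i$. In the \emph{general model}, $\lambda_i$ is the marginal of $\lambda$. In the \emph{Euclidean model}, $T_i\subseteq\bR^{d_i}$ is a convex body (compact and convex, with nonempty interior), $\lambda_i$ is normalized Lebesgue measure on its Borel sets, and $q$ is continuous and strictly positive.

\paragraph{Actions} Each $A_i$ is a nonempty compact metric space, and $A=\prod_iA_i$. We write $\cM(X)$ for the Borel probability measures on a compact metric space $X$.

\paragraph{Payoffs} The payoff $u_i\colon A\times T\to\bR$ is jointly measurable, and $|u_i|$ is bounded by a $\lambda$-integrable function of $t$. It may depend on all types.

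\paragraph{Strategies} A behavioral strategy is a measurable map $\sigma_i\colon T_i\to\cM(A_i)$. It is \emph{pure} if almost all its values are point masses. Given $\sigma_{-i}$, let
\[
\bar u_i(a_i,t)=\int_{A_{-i}}u_i(a_i,a_{-i},t)\prod_{j\neq i}\sigma_j(t_j;\dd a_j).
\]
A \emph{best reply} of type $t_i$ is an action that maximizes $\int\bar u_i(a_i,t)q(t)\,\lambda_{-i}(\dd t_{-i})$.

\paragraph{Equilibria} A profile $\sigma$ is an \emph{equilibrium} if $\sigma_i(t_i)$ is concentrated on best replies for every $i$ and almost every $t_i$. By measurable selection, this agrees with the usual ex ante definition.

\begin{lem}[\citealp{Balder}]\label{lem:balder}
If every $u_i(\cdot,t)$ is continuous on $A$, the game has an equilibrium in behavioral strategies.
\end{lem}

\section{Unique and equivalent best replies}\label{sec:replies}

\begin{defn}\rm
A game has \emph{unique best replies} if, for every $i$ and every $\sigma_{-i}$, almost every type of player $i$ has at most one best reply.
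\end{defn}

The exceptional set of types may depend on $\sigma_{-i}$. In such a game every equilibrium is pure. Perturbing the prior cannot always produce this property, since two actions may have identical consequences. We therefore also use a weaker one.

\begin{defn}\rm
In the Euclidean model, a game whose payoffs have bounded derivatives in own type has \emph{equivalent best replies} if, for every $i$, every $\sigma_{-i}$ and almost every $t_i$, any two best replies $a_i,a_i'$ of $t_i$ satisfy
\begin{align}
\bar u_i(a_i,t_i,t_{-i})&=\bar u_i(a_i',t_i,t_{-i})\quad\text{for almost every }t_{-i},\label{E1}\\
\int\nabla_{t_i}\bar u_i(a_i,t)\,q(t)\,\lambda_{-i}(\dd t_{-i})&=\int\nabla_{t_i}\bar u_i(a_i',t)\,q(t)\,\lambda_{-i}(\dd t_{-i}).\label{E2}
\end{align}
\end{defn}

In a single-object private-value auction, \eqref{E2} says that all optimal bids of a type win with the same probability. For independent types it follows from the envelope theorem. For correlated types the envelope formula has a second term, which comes from the change in beliefs. Condition \eqref{E1} makes that term the same for all best replies.

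We now fix the notions of genericity. A function on a compact Euclidean set is \emph{smooth} if it is the restriction of a $C^\infty$ function. For $0\le r<\infty$, $C^r$ denotes the completion of the smooth functions in the usual $C^r$ norm. For noninteger $r$, this is the separable (``little'') H\"older space. The space $C^\infty$ carries all these norms. In the Euclidean model, let
\[
\cP^r=\Bigl\{q\in C^r(T): q>0,\ \int q\,\dd(\otimes_i\lambda_i)=1\Bigr\}.
\]
This is an open subset of a complete metric space, and hence a Baire space.

A property is \emph{generic} if it holds on a \emph{residual} set, that is, a set containing a countable intersection of open dense sets. A subset of a Banach space is \emph{prevalent} \citep{HSY} if it contains a Borel set all of whose translates have full measure under one compactly supported probability measure.

\section{The existence results}\label{sec:exist}

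\subsection{Generic payoffs}

\begin{thm}\label{thm:payoffs}
Fix the type spaces, the prior and the action spaces. In each of the following spaces, a generic payoff profile gives a game with unique best replies. Such a game has an equilibrium, and all its equilibria are pure.
\begin{enumerate}[label=(\alph*)]
\item The space $L^1(\lambda;C(A))^n$ of all payoff profiles that are continuous in actions, with either its norm or the uniform metric $\min\{1,\max_i\operatorname{ess\,sup}_t\max_a|u_i-u_i'|\}$.
\item The space $C(A\times T)^n$, if each $T_i$ is a compact metric space with its Borel $\sigma$-algebra.
\item The space $C^r(A\times T)^n$ for any $0\le r\le\infty$, if the model is Euclidean, $q$ is smooth, and each $A_i$ is a convex body or a finite Euclidean set.
\end{enumerate}
\end{thm}

The approximate purification theorems of \citet{AKRRW} and \citet{MW} bound a player's loss on average over her types. Theorem~\ref{thm:payoffs} gives a bound type by type, for all games in part (a).

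\begin{coro}
If payoffs are continuous in actions, then for every $\varepsilon>0$ there is a pure-strategy profile at which almost every type of every player is within $\varepsilon$ of her maximal conditional expected payoff.
\end{coro}

Indeed, one takes an equilibrium of a game with unique best replies whose payoffs are uniformly within $\varepsilon/2$ of the given ones.

Residual sets can be small in measure, so we also give a measure-theoretic statement. It covers, in particular, finite action spaces with bounded payoffs and a bounded density.

\begin{prop}\label{prop:prevalent}
In the general model, suppose that $q$ is bounded and each $A_i$ is a compact Euclidean set. Consider the Banach space of payoff profiles with finite norm $\max_i\sup_t\|u_i(\cdot,t)\|_{\mathrm{Lip}}$, where $\|\cdot\|_{\mathrm{Lip}}$ is the supremum norm plus the Lipschitz constant. The profiles with unique best replies are prevalent in this space.
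\end{prop}

\subsection{Generic priors}

We turn to the Euclidean model and keep preferences fixed. Let $X$ be a compact metric space of outcomes. A function $v_i\colon X\times T\to\bR$ is a \emph{regular valuation} for player $i$ if it and its first and second derivatives in $t_i$ are continuous on $X\times T$. A \emph{mechanism} consists of action spaces $A_i$ and a Borel map $\pi\colon A\to\cM(X)$. It induces the payoffs
\[
u_i(a,t)=\int_Xv_i(x,t)\,\pi(a;\dd x),
\]
which may be discontinuous in actions.

\begin{thm}\label{thm:priors}
Consider the Euclidean model.
\begin{enumerate}[label=(\alph*)]
\item Given regular valuations, there is a set $\cR\subseteq\cP^0$ such that $\cR\cap\cP^r$ is residual in $\cP^r$ for every $0\le r<2$, and, for each $q\in\cR$, every mechanism induces a game with equivalent best replies.
\item Given compact Euclidean action sets and smooth payoffs, the game has equivalent best replies for generic $q\in\cP^r$, for every $0\le r\le\infty$.
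\end{enumerate}
\end{thm}

Say that payoffs satisfy \emph{strict single crossing} if, for all $i$, $t_i$ and $a_i\ne a_i'$, there is a vector $c\in\bR^{d_i}$ with
\[
c\cdot\nabla_{t_i}\bigl[u_i(a_i',a_{-i},t)-u_i(a_i,a_{-i},t)\bigr]>0\quad\text{for all }(a_{-i},t_{-i}).
\]
For scalar types and intervals of actions, $\partial^2u_i/\partial a_i\partial t_i>0$ suffices. The condition places no restriction on the strategic effect of the opponents' actions. It rules out \eqref{E2} for distinct actions, so Lemma~\ref{lem:balder} gives the following.

\begin{coro}\label{coro:sc}
In the Euclidean model, suppose that the payoffs are regular valuations on $X=A$ and satisfy strict single crossing. For $0\le r<2$ and generic $q\in\cP^r$, the game has an equilibrium and all its equilibria are pure. If the action sets are Euclidean and the payoffs are smooth, this holds for every $0\le r\le\infty$.
\end{coro}

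\subsection{A Cournot oligopoly}

Firm $i$ observes its marginal cost $t_i\in[0,1]$ and chooses an output $a_i\in[0,\bar a_i]$. Its profit is $a_i\bigl(p(\sum_ja_j)-t_i\bigr)$, where the inverse demand $p$ is any continuous function. Profits need not be quasiconcave, and firms receive no signal besides their costs. Since $\partial u_i/\partial t_i=-a_i$, strict single crossing holds. By Corollary~\ref{coro:sc}, a pure-strategy equilibrium exists for a generic positive continuous density of costs. If $p$ is smooth, one also exists for a generic positive smooth density.

\section{Auctions}\label{sec:auction}

Bidders are risk neutral and have private values. Ties are broken by a uniformly random priority order on the bidders.

In the \emph{pay-as-bid auction} of $k\ge1$ identical units,
\[
T_i=A_i=\{x\in[0,1]^k:x_1\ge\dots\ge x_k\}.
\]
Bidder $i$ has marginal values $t_{i1},\dots,t_{ik}$ and submits $k$ bids. The $k$ highest bids win and are paid. The case $k=1$ is the \emph{first-price auction}. In the \emph{all-pay auction}, $T_i=A_i=[0,1]$, the highest bid wins one object, and all bids are paid.

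\citet{JS} prove existence for private-value auctions whose prior has atomless marginal values and a continuous density with respect to the product of its marginals. Their equilibria do not depend on the tie-breaking rule. We use this special case.

\begin{lem}[\citealp{JS}]\label{lem:js}
For every $q\in\cP^0$, each of the auctions above has an equilibrium in behavioral strategies.
\end{lem}

\begin{thm}\label{thm:auction}
Fix $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Consider the pay-as-bid auction with any $k\ge1$, or the all-pay auction. For $0\le r<2$ and generic $q\in\cP^r$, an equilibrium exists and every equilibrium is pure.
\item For a single object, there is an open set $\cO\subseteq\cP^2$, containing a smooth density, such that for $q\in\cO$ neither the first-price auction nor the all-pay auction has a pure-strategy equilibrium.
\end{enumerate}
Consequently, in each of the two single-object auctions, existence of a pure-strategy equilibrium is generic in $\cP^r$ if and only if $r<2$.
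\end{thm}

The proof of (a) uses only equivalent best replies and Lemma~\ref{lem:js}. Part (b) therefore shows that Theorem~\ref{thm:priors}(a) fails for every $r\ge2$, and that Theorem~\ref{thm:priors}(b) does not extend to discontinuous games.

The priors in (b) have the following form. Much of bidder 1's probability lies in a short interval of values, across which her beliefs change faster than her value. The change in beliefs alternately favors and disfavors higher bids as the bid increases. Her rivals' incentives force these types to spread their bids over many of the alternations. Her own incentives permit this only if the same type uses several bids.

\begin{rmk}
The all-pay part of (a) extends to interdependent values $V_i(t)$ that are $C^2$, lie in $(0,1)$, and satisfy $\partial V_i/\partial t_i>0$. Since the probability of winning is nondecreasing in the bid, \eqref{E2} forces two best replies to win with the same probability for almost every $t_{-i}$. They must then cost the same, and so coincide. Behavioral-strategy equilibria exist for positive continuous values and densities by \citet{GW}.
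\end{rmk}

\begin{rmk}
Genericity over priors is topological, and it refers to all positive densities, symmetric or not. We do not claim prevalence over priors, or monotonicity of the equilibria in (a).
\end{rmk}

\section{Appendix}\label{sec:appendix}

\subsection{Technical preparations}

Fix a player $i$ and a compact metric space $X$, and let $\cE=L^1(\lambda_{-i};C(X))$. We identify $L^1(\otimes_j\lambda_j;C(X))$ with $L^1(\lambda_i;\cE)$. Thus a function $w$ on $X\times T$ is viewed as a map $t_i\mapsto w(t_i)\in\cE$. The main example is the density-weighted payoff $w=v_iq$ used by \citet{HSSZ}.

A \emph{prospect} is a measurable map $y\colon T_{-i}\to\cM(X)$. It acts on $f\in\cE$ by
\[
\langle f,y\rangle=\iint f(x,t_{-i})\,y(t_{-i};\dd x)\,\lambda_{-i}(\dd t_{-i}).
\]
A \emph{menu} $M$ is a nonempty set of prospects. The function $\Phi_M(f)=\sup_{y\in M}\langle f,y\rangle$ is convex, positively homogeneous and $1$-Lipschitz on $\cE$.

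Given a mechanism and $\sigma_{-i}$, an action $a_i$ generates the prospect
\[
t_{-i}\mapsto\int\pi(a_i,a_{-i})\prod_{j\ne i}\sigma_j(t_j;\dd a_j).
\]
These prospects form a menu $M$. The best replies of $t_i$ are the actions whose prospects attain $\Phi_M((v_iq)(t_i))$. When $X=A$ and $\pi(a)$ is the point mass at $a$, we write $\fM_A$ for the family of menus obtained as $\sigma_{-i}$ varies. It depends on neither the payoffs nor $q$.

Fix a family $\fM$ of menus. For $w,\ell\in L^1(\lambda_i;\cE)$ and $\eta>0$, define a function of $t_i$ by
\[
D^M_\eta(w,\ell)=\frac{\Phi_M(w+\eta\ell)+\Phi_M(w-\eta\ell)-2\Phi_M(w)}{\eta}.
\]
It lies between $0$ and $2\|\ell(t_i)\|$, and by convexity it is nondecreasing in $\eta$. Put
\[
\kappa(w,\ell)=\inf_{\eta>0}\ \sup_{M\in\fM}\int D^M_\eta(w,\ell)\,\dd\lambda_i .
\]
The infimum is also the limit as $\eta\downarrow0$.

\begin{lem}\label{lem:kappa}
\begin{enumerate}[label=(\roman*)]
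\item $\kappa$ is upper semicontinuous in $(w,\ell)$, and $\kappa(cw,\ell)=\kappa(w,\ell)$ for constants $c>0$.
\item If $\kappa(w,\ell)=0$ and $M\in\fM$, then for almost every $t_i$, all $y\in M$ that attain $\Phi_M(w(t_i))$ give the same value of $\langle\ell(t_i),y\rangle$.
\item The set $\{\ell:\kappa(w,\ell)=0\}$ is a closed linear subspace. It is stable under multiplication by bounded measurable functions of $t_i$.
\item In the Euclidean model, let $\partial_l$ be the derivative in the $l$th coordinate of $t_i$. If $w$ and $\partial_lw$ are continuous on $X\times T$, then $\kappa(w,\partial_lw)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have, pointwise,
\begin{equation}\label{eq:lip}
|D^M_\eta(w,\ell)-D^M_\eta(w',\ell')|\le\tfrac4\eta\|w-w'\|+2\|\ell-\ell'\|.
\end{equation}
So $\kappa$ is an infimum of continuous functions. Also $D^M_\eta(cw,\ell)=D^M_{\eta/c}(w,\ell)$.

(ii) By dominated convergence, $D_\eta^M(w,\ell)\downarrow0$ almost everywhere. If $y$ and $y'$ attain $\Phi_M(w(t_i))$, use $y$ to bound $\Phi_M(w+\eta\ell)$ from below and $y'$ to bound $\Phi_M(w-\eta\ell)$ from below. This gives $D^M_\eta(w,\ell)(t_i)\ge\langle\ell(t_i),y\rangle-\langle\ell(t_i),y'\rangle$. Let $\eta\downarrow0$ and interchange $y$ and $y'$.

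(iii) Convexity gives $D^M_\eta(w,\ell+\ell')\le D^M_{2\eta}(w,\ell)+D^M_{2\eta}(w,\ell')$. It also gives $D^M_\eta(w,c\ell)\le D^M_\eta(w,\ell)$ when $|c(t_i)|\le1$. Closedness follows from \eqref{eq:lip}.

(iv) Let $\mathbf e$ be the $l$th unit vector. Let $\omega$ be smooth, with values in $[0,1]$ and compact support in the interior of $T_i$. On that support, $w(t_i\pm\eta\mathbf e)=w(t_i)\pm\eta\partial_lw(t_i)+o(\eta)$ uniformly. A change of variables gives, uniformly in $M$,
\[
\int\omega D^M_\eta(w,\partial_lw)\,\dd\lambda_i=\int\Phi_M(w(t_i))\frac{\omega(t_i+\eta\mathbf e)+\omega(t_i-\eta\mathbf e)-2\omega(t_i)}{\eta}\,\dd\lambda_i+o(1).
\]
The fraction is $O(\eta)$ and $|\Phi_M(w)|\le\sup|w|$. Hence $\kappa(w,\partial_lw)\le2\sup|\partial_lw|\int(1-\omega)\,\dd\lambda_i$, which can be made arbitrarily small.
\end{proof}

Now fix $w$ and $\ell$ with $\|\ell(t_i)\|\le1$ almost everywhere, and set
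\[
g_M(t_i,z)=\Phi_M\bigl(w(t_i)+z\ell(t_i)\bigr).
\]
Let $\cN(\delta)$ be the least number of sets of $L^1(\lambda_i)$-diameter at most $\delta$ that cover $\{g_M(\cdot,z):M\in\fM,\ 0\le z\le1\}$. This number is always finite. Indeed, if $w$ and $\ell$ are simple functions, the family is bounded in a finite-dimensional space. The general case follows by $L^1$ approximation, since every $\Phi_M$ is $1$-Lipschitz.

\begin{lem}\label{lem:random}
Let $K$ be a positive integer and $0<\eta\le1/(K+1)$. Partition $T_i$ into finitely many cells of measure at most $1/N$. Let $\xi$ be constant on each cell, with values drawn independently and uniformly from $\{1,\dots,K\}$. With probability at least
\begin{equation}\label{eq:prob}
1-\cN(\eta/K^2)^{K+2}\exp\bigl(-N/(2K^2)\bigr),
\end{equation}
every bounded measurable $\zeta$ that equals $\eta\xi$ outside a set of measure at most $1/K$ satisfies $\kappa(w+\zeta\ell,\ell)\le9/K$.
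\end{lem}

\begin{proof}
For $k=1,\dots,K$, let
\[
\Delta_M(t_i,k)=\frac{g_M(t_i,(k+1)\eta)-2g_M(t_i,k\eta)+g_M(t_i,(k-1)\eta)}{\eta}\ge0 .
\]
The sum over $k$ telescopes to a difference of two slopes of a $1$-Lipschitz function, so it is at most $2$. Hence $Z_M=\int\Delta_M(t_i,\xi(t_i))\,\dd\lambda_i$ has mean at most $2/K$. The cells contribute independently to $Z_M$, and a cell $C$ contributes a number in $[0,2\lambda_i(C)]$. Since $\sum_C\lambda_i(C)^2\le1/N$, Hoeffding's inequality gives
\[
\Pr(Z_M>3/K)\le\exp\bigl(-N/(2K^2)\bigr).
\]

Take a minimal cover at scale $\eta/K^2$. Classify each menu by choosing, for $k=0,\dots,K+1$, a member of the cover that contains $g_M(\cdot,k\eta)$. There are at most $\cN(\eta/K^2)^{K+2}$ classes. For two menus in one class and every $\xi$,
\[
|Z_M-Z_{M'}|\le\sum_{k=1}^K\|\Delta_M(\cdot,k)-\Delta_{M'}(\cdot,k)\|_1\le4/K.
\]
Apply the probability bound to one representative of each class. With probability at least \eqref{eq:prob}, we get $Z_M\le7/K$ for all $M\in\fM$. Finally, $D^M_\eta(w+\zeta\ell,\ell)$ equals $\Delta_M(\cdot,\xi)$ where $\zeta=\eta\xi$, and is at most $2$ elsewhere.
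\end{proof}

To obtain smooth perturbations, we use two classical bounds on the number of supremum-norm balls of radius $\delta$ needed to cover a set of functions on a cube in $\bR^d$.
\begin{itemize}
\item For uniformly bounded, uniformly Lipschitz convex functions, its logarithm is $O(\delta^{-d/2})$ \citep{Bronshtein}.
\item For a bounded subset of $C^p$, its logarithm is $O(\delta^{-d/p})$ \citep{KT}.
\end{itemize}

\begin{lem}\label{lem:smooth}
In the Euclidean model, let $\|\ell(t_i)\|\le1$ and assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $w$ and $\ell$ are regular valuations for player $i$, $\fM$ is arbitrary, and $0\le r<2$.
\item $X=A$ is Euclidean, $w$ and $\ell$ are smooth, $\fM=\fM_A$, and $0\le r<\infty$.
\end{enumerate}
Then for every $K$ there are smooth functions $\zeta$ on $T_i$, of arbitrarily small $C^r$ norm, with $\kappa(w+\zeta\ell,\ell)\le9/K$.
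\end{lem}

\begin{proof}
Write $d=d_i$. In case (a), each $g_M(\cdot,z)$ is a supremum of functions from one bounded subset of $C^2(T_i)$. After adding a fixed multiple of $|t_i|^2$, the functions $g_M(\cdot,z)$ are convex, uniformly bounded and uniformly Lipschitz. They extend with these properties to a cube containing $T_i$. So $\log\cN(\delta)=O(\delta^{-d/2})$.

In case (b), $g_M(t_i,z)=\max_{a_i\in A_i}V(a_i,t_i)$, where $V$ is an average of $w+z\ell$ over $(a_{-i},t_{-i})$. For every $p$, these functions $V$ are uniformly bounded in $C^p$ on a cube containing $A_i\times T_i$. Maximizing over $a_i$ does not increase uniform distances. So $\log\cN(\delta)=O(\delta^{-\gamma})$ for every $\gamma>0$.

In both cases we can choose $\gamma>0$ and $\rho>r$ such that $\log\cN(\delta)=O(\delta^{-\gamma})$ and $\rho\gamma<d$. Partition $T_i$ by the cubic grid of mesh $h$, and take $\eta=h^\rho$. Then $N$ can be taken of order $h^{-d}$, while $\log\cN(\eta/K^2)=O(h^{-\rho\gamma})$. For small $h$, \eqref{eq:prob} is positive, so some $\xi$ satisfies the conclusion of Lemma~\ref{lem:random}.

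Fix a smooth $\mathbb Z^d$-periodic function $\omega$ with values in $[0,1]$. Let it vanish near the boundary of the unit cube and equal $1$ on a subcube of volume greater than $1-1/K$. Put $\zeta(t_i)=h^\rho\xi(t_i)\omega(t_i/h)$. This function is smooth, and its $C^r$ norm is $O(h^{\rho-r})$. For small $h$, it equals $\eta\xi$ outside a set of measure at most $1/K$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:payoffs} and Proposition~\ref{prop:prevalent}}

\begin{proof}[Proof of Theorem~\ref{thm:payoffs}]
Take $X=A$ and $\fM=\fM_A$. For each $i$, choose countably many continuous functions $\varphi$ that separate the points of $A_i$. In case (c), use the coordinate functions. Scale them so that $\ell_\varphi=\varphi(a_i)q(t)$ satisfies $\|\ell_\varphi(t_i)\|\le1$. The prospect generated by $a_i$ assigns to $\ell_\varphi(t_i)$ the value $\varphi(a_i)\int q\,\dd\lambda_{-i}$, and this integral is positive almost everywhere. By Lemma~\ref{lem:kappa}(ii), best replies are unique whenever
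\begin{equation}\label{eq:good}
\kappa(u_iq,\ell_\varphi)=0\quad\text{for all $i$ and }\varphi .
\end{equation}

Each payoff space in the theorem is completely metrizable, and $u\mapsto u_iq\in L^1(\lambda_i;\cE)$ is continuous on it. So the sets $\{u:\kappa(u_iq,\ell_\varphi)<10/K\}$ are open. We show that they are dense. Replacing $u_i$ by $u_i+\zeta(t_i)\varphi(a_i)$ replaces $w=u_iq$ by $w+\zeta\ell_\varphi$.

In case (a), choose $\eta$ as small as desired. Since $\lambda_i$ is atomless and $\cN(\eta/K^2)$ is finite, a sufficiently fine partition makes \eqref{eq:prob} positive. Take $\zeta=\eta\xi$, which is bounded by $K\eta$. In case (b), the theorems of Lusin and Tietze give a continuous $\zeta$ with the same bound that equals $\eta\xi$ outside a set of measure at most $1/K$. In case (c), smooth profiles are dense, and Lemma~\ref{lem:smooth}(b) applies to them. This also covers $r=\infty$, since every neighborhood in $C^\infty$ contains a ball for some finite-order norm.

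Hence \eqref{eq:good} is generic. Equilibria exist by Lemma~\ref{lem:balder}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prevalent}]
We may assume that $A_i\subseteq[0,1]^{m_i}$, and take the functions $\varphi$ to be the coordinates $a_{il}$. Condition \eqref{eq:good} defines a $G_\delta$ set. For each $i$, $l$ and $K$, let $\xi_{ilK}$ be a random function as in Lemma~\ref{lem:random}, on a partition into $2^{K^2}$ cells of equal measure. Draw these functions independently, and put
\[
\tilde u_i(a,t)=\sum_{l=1}^{m_i}a_{il}\sum_{K\ge1}2^{-K}\xi_{ilK}(t_i).
\]
The law of $\tilde u$ has compact support, because $\tilde u$ is a continuous function on a product of finite sets. We show that, for each $u$, the profile $u+\tilde u$ satisfies \eqref{eq:good} almost surely.

Let $V^\sigma(a_i,t_i)$ be $i$'s interim payoff under $u$ against $\sigma_{-i}$. We first bound the covering numbers of $\{V^\sigma\}$ in the norm $\int\max_{a_i}|\cdot|\,\dd\lambda_i$. Round all actions to finite $\delta$-nets. This leaves $S=O(\delta^{-\sum_jm_j})$ action profiles and changes each $V^\sigma$ by $O(\delta)$. After rounding,
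\[
V^\sigma(a_i,\cdot)=\sum_{a_{-i}}H_af_{a_{-i}},
\]
where $0\le f_{a_{-i}}\le1$ and $H_a\colon L^2(\lambda_{-i})\to L^2(\lambda_i)$ has the kernel $u_i(a,\cdot)q$.

The operators $H_a$ have uniformly bounded Hilbert--Schmidt norms. So each is within $\gamma$, in operator norm, of an operator of rank $O(\gamma^{-2})$. The image of the unit ball is therefore covered by $\exp(O(\gamma^{-3}))$ balls of radius $2\gamma$. Take $\gamma=\delta/S$ and combine the $S$ covers. The logarithm of the covering number of $\{V^\sigma\}$ at scale $\delta$ is then at most polynomial in $1/\delta$.

Fix $i,l,K$, and condition on all the random functions except $\xi_{ilK}$. Let $R(a_i,t_i)$ be the sum of the conditioned terms of $\tilde u_i$. For $w=(u_i+R)q$ and $\ell=a_{il}q$,
\[
g_M(t_i,z)=\max_{a_i}\bigl[V^\sigma(a_i,t_i)+R(a_i,t_i)+za_{il}\bigr].
\]
Hence $\log\cN(\delta)\le C\delta^{-C}$ for $\delta<1$, with $C$ independent of $R$ and $K$. With $\eta=2^{-K}$ and $N=2^{K^2}$, the bound \eqref{eq:prob} tends to $1$ as $K\to\infty$, uniformly in $R$. Therefore
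\[
\Pr\bigl(\kappa((u_i+\tilde u_i)q,a_{il}q)>9/K\bigr)\to0 .
\]
The random variable on the left does not depend on $K$, so it vanishes almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priors}}

In part (a), let $\fM$ be the family of all menus of the player in question. In part (b), let $X=A$, $v_i=u_i$ and $\fM=\fM_A$. In each part, $r$ lies in the range stated there. Let $e$ run through the monomials in $t_{-i}$, including the constant, each scaled so that $|v_ie|\le1$. Define
\begin{align*}
\cR'&=\{q\in\cP^0:\kappa(v_iq,v_ie)=0\text{ for all }i,e\},\\
\cR&=\{q\in\cR':\kappa(v_iq,q\,\partial_lv_i)=0\text{ for all }i,l\}.
\end{align*}
By Lemma~\ref{lem:kappa}(i), both sets meet each $\cP^r$ in a $G_\delta$ set.

\paragraph{Step 1} \emph{Priors in $\cR$ give equivalent best replies.} Fix a mechanism and $\sigma_{-i}$. By Lemma~\ref{lem:kappa}(ii), for almost every $t_i$, any two best replies give the same value of $\int\bar u_ie\,\dd\lambda_{-i}$ for every $e$. A bounded function on $T_{-i}$ is determined almost everywhere by its moments, so \eqref{E1} holds. The directions $q\,\partial_lv_i$ give \eqref{E2} directly.

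\paragraph{Step 2} \emph{The set $\cR'\cap\cP^r$ is residual.} It suffices to show that each open set $\{q\in\cP^r:\kappa(v_iq,v_ie)<10/K\}$ is dense. Start from a smooth positive density $q$; such densities are dense. Apply Lemma~\ref{lem:smooth} to $w=v_iq$ and $\ell=v_ie$. It gives a smooth function $q'=q+\zeta(t_i)e(t_{-i})$, arbitrarily close to $q$, with $\kappa(v_iq',v_ie)\le9/K$. When $q'$ is close enough to $q$, it is positive and its integral is close to $1$. Dividing it by its integral leaves $\kappa$ unchanged.

\paragraph{Step 3} \emph{The set $\cR\cap\cP^r$ is residual.} Let $q\in\cR'\cap\cP^1$. The function $\partial_lq$ is a uniform limit of polynomials, which are finite sums of products $c(t_i)e(t_{-i})$. By Lemma~\ref{lem:kappa}(iii), $\kappa(v_iq,v_i\partial_lq)=0$. By Lemma~\ref{lem:kappa}(iv), $\kappa(v_iq,\partial_l(v_iq))=0$. Since
\[
q\,\partial_lv_i=\partial_l(v_iq)-v_i\,\partial_lq,
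\]
we get $q\in\cR$. With Step 2, this proves the claim for $r\ge1$. For $r<1$, the space $\cP^1$ embeds continuously and densely in $\cP^r$. So the $G_\delta$ set $\cR\cap\cP^r$ is dense as well. \qed

\subsection{Proof of Theorem~\ref{thm:auction}}

\subsubsection{Proof of the existence part}

We first show that, for any $q\in\cP^0$ and any equilibrium of the pay-as-bid auction,
\begin{equation}\label{eq:positive}
\text{every positive bid, for any unit and by any type, wins with positive probability.}
\end{equation}
Bidder $i$ wins at least $h$ units exactly when at most $k-h$ rival bids rank above her $h$th bid. Given $t_i$, the probability $P_h(b_h)$ of this event depends on her bid vector $b$ only through $b_h$. Her interim payoff is
\[
\sum_{h=1}^k(t_{ih}-b_h)P_h(b_h).
\]
A best reply cannot have $b_h>t_{ih}$ and $P_h(b_h)>0$, since the coordinatewise minimum $b\wedge t_i$ would do better. So, almost surely, no winning bid exceeds the corresponding value. For $\varepsilon>0$, all values are below $\varepsilon$ with positive probability. Since a highest bid wins, all bids are then below $\varepsilon$. As $q$ is bounded above and away from zero, all rival bids are below $\varepsilon$ with positive probability conditional on any $t_i$. This proves \eqref{eq:positive}.

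Let an outcome list each bidder's number of units and payment, so that $X=\{0,\dots,k\}^n\times[0,k]^n$. The valuations are affine in own type, and hence regular. Take $q$ in the set $\cR$ of Theorem~\ref{thm:priors}(a). An equilibrium exists by Lemma~\ref{lem:js}; fix any one. By \eqref{E2}, for almost every type, any two best replies $b,b'$ satisfy $P_h(b_h)=P_h(b_h')$ for all $h$.

In the all-pay auction, equal winning probabilities and equal payoffs give $b=b'$. In the pay-as-bid auction, the bid vector $b\wedge b'$ has the same winning probabilities as $b$ and $b'$. Their optimality therefore forces $b_h=b_h'$ whenever $P_h(b_h)>0$. If $P_h(b_h)=0$, then $b_h=b_h'=0$ by \eqref{eq:positive}. So the equilibrium is pure. \qed

\subsubsection{Proof of the nonexistence part}

A bidder with value $t$ who bids $b$ and wins with probability $P$ receives
\[
(t-\alpha b)P-(1-\alpha)b,
\]
where $\alpha=1$ in the first-price auction and $\alpha=0$ in the all-pay auction. Her gain from moving from $(b,P)$ to $(b',P')$ is
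\begin{equation}\label{eq:gain}
(t-\alpha b')(P'-P)-(b'-b)(\alpha P+1-\alpha).
\end{equation}

\paragraph{The priors} Write $s=t_1$ and $z=(z_2,\dots,z_n)=t_{-1}$. Fix a smooth positive density $f$ on $[0,1]$ whose distribution function satisfies $F(1/4)^{n-1}\ge9/10$. Let $\nu$ be the measure with density $\prod_{j\ge2}f(z_j)$. Every $q\in\cP^2$ can be written as
\[
q(s,z)=m(s)\,p(s,z)\prod_{j\ge2}f(z_j),
\]
where $m$ is the marginal density of $s$, and $p(s,\cdot)$ is the conditional density of $z$ with respect to $\nu$. Both $m$ and $p$ depend continuously on $q$ in $C^2$. Let $\mu$ be the law of $s$. Below, $c_0$ and $C$ denote positive constants that depend only on $n$ and $f$.

Let $N\ge44^2$ be an integer, to be chosen in terms of these constants. Define the smooth function
\[
\psi(z)=\frac{1}{\prod_jf(z_j)}\,\frac{\partial^{n-1}}{\partial z_2\cdots\partial z_n}\,\frac{\sin\bigl(2\pi N\prod_jF(z_j)\bigr)}{2\pi N}.
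\]
The sine vanishes when some $z_j=0$. So, for every box $B=\prod_{j\ge2}[0,\tau_j]$,
\begin{equation}\label{eq:box}
\int_B\psi\,\dd\nu=\frac{\sin(2\pi N\nu(B))}{2\pi N}.
\end{equation}
In particular, $\int\psi\,\dd\nu=0$. Choose $\varepsilon\in(0,1/100)$ so that $\varepsilon\psi$ and its first partial derivatives are below $1/100$ in absolute value. Set
\[
\delta=\varepsilon/N,\qquad J=[1-\delta,1].
\]
We identify $s\in J$ with $x\in[0,1]$ through $s=1-\delta+\delta x$. Let $\cO$ consist of all $q\in\cP^2$ such that
\begin{gather}
m>\tfrac14,\qquad\mu(J)>\tfrac12,\qquad\tfrac9{10}<p<\tfrac{11}{10},\qquad|\partial_{z_j}\log p|<\tfrac12\quad(j\ge2),\label{O1}\\
|\partial_xp-\varepsilon\psi|<\delta\quad\text{and}\quad|\partial_x^2p|<\delta\qquad\text{for }s\in J.\label{O2}
\end{gather}
This set is open. To find a smooth member, take a smooth density $m$ that satisfies the first two inequalities, and take $p=1+\varepsilon\chi(s)\psi(z)$, where $\chi$ is smooth, $|\chi|\le1$, and $\chi=x$ on $J$.

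Let $q\in\cO$, and suppose that $(\beta_1,\dots,\beta_n)$ is a pure-strategy equilibrium. For each $j$, fix a Borel set $S_j\subseteq(0,1)$ of full measure on which $\beta_j$ is a best reply. Put $S=S_1\cap J$, so that $\mu(S)>1/2$. We shall show that $\mu(S)\le C/\sqrt N$.

\paragraph{Step 1} \emph{The rivals' strategies are monotone.}
No type in any $S_j$ bids above her value. In the all-pay auction, the zero bid would do better. In the first-price auction, \eqref{eq:positive} gives each such type a positive payoff; hence she also wins with positive probability.

Let $j\ge2$. Suppose that $t<t'$ in $S_j$ and $b'=\beta_j(t)>\beta_j(t')=b$. Let $P$ and $P'$ be the probabilities that $b$ and $b'$ win, given the other bidders' types. By \eqref{eq:gain}, the gain to type $z_j$ from bidding $b'$ instead of $b$ is a positive multiple of
\[
(z_j-\alpha b')G(z_j)-(b'-b)H(z_j).
\]
Here $G$ and $H$ are the integrals of the nonnegative functions $P'-P$ and $\alpha P+1-\alpha$ against $m(s)p(s,z)\prod_{l\ne1,j}f(z_l)$. We have $H>0$, because $b$ wins with positive probability when $\alpha=1$. The gain is nonnegative at $t$, so $G>0$ and $t>\alpha b'$.

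By \eqref{O1}, the logarithmic derivatives of $G$ and $H$ are below $1/2$ in absolute value. That of $z_j-\alpha b'$ is at least $1$ on $[t,t']$. So $(z_j-\alpha b')G/H$ is strictly increasing there, and the gain is positive at $t'$. This contradicts the optimality of $b$. Hence $\beta_j$ is nondecreasing on $S_j$.

\paragraph{Step 2} \emph{The bids of the types in $S$.}
Let $s\in S$ and $b=\beta_1(s)$. The bid $1/4$ wins whenever all $z_j<1/4$, which has conditional probability at least $0.81$. Since $s>0.99$, her payoff exceeds $1/2$ in either auction. So she wins with probability greater than $1/2$, and
\begin{equation}\label{eq:margin}
s-\alpha b>\tfrac12,\qquad b<\tfrac12 .
\end{equation}
The highest rival bid has no atom at $b$, since otherwise a slightly higher bid would do better. By Step 1, up to a null set, $b$ wins exactly on the box
\[
B(s)=\prod_{j\ge2}[0,\tau_j],\qquad\tau_j=\sup\{t\in S_j:\beta_j(t)<b\}.
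\]
These boxes increase with the bid. Put $\theta(s)=\nu(B(s))$. This is a Borel function on $S$, and $\theta>2/5$ by \eqref{O1}.

Take $s,s'\in S$ with bids $b\le b'$. Type $s'$ weakly prefers $b'$ to $b$. By \eqref{eq:gain} and \eqref{O1}, $\frac9{10}\cdot\frac25\,(b'-b)\le\frac{11}{10}(\theta(s')-\theta(s))$. Therefore
\begin{equation}\label{eq:bidlip}
|\beta_1(s')-\beta_1(s)|\le4|\theta(s')-\theta(s)|\qquad(s,s'\in S).
\end{equation}

\paragraph{Step 3} \emph{The rivals' incentives spread these bids out.}
We claim that, for bids $b\le b'$ of types in $S$,
\begin{equation}\label{eq:spread}
\mu\{\beta_1\in[b,b']\}\le C(b'-b).
\end{equation}
Let $\tau_j$ be the thresholds associated with $b$. The bid $b$ wins outright with positive probability, so $b>0$. For each $\gamma\in(0,b)$, some rival $j$ bids in $(b-\gamma,b)$ with positive probability, since otherwise $b-\gamma/2$ would be a better bid. By monotonicity, all types in $S_j$ slightly below $\tau_j$ bid in this interval. Since $F(\tau_j)>2/5$, we can pick such a type $t$ with $F(t)>2/5$.

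This type satisfies $t-\alpha\beta_j(t)\ge c_0$ for a constant $c_0\in(0,1)$. This is immediate when $\alpha=0$. When $\alpha=1$, her margin is at least her payoff, which is at least her payoff from bidding $t/2$. That bid wins whenever all other values are below $t/2$. By \eqref{O1}, this event has conditional probability at least $\frac9{11}\cdot\frac t8\cdot F(t/2)^{n-2}$.

To prove \eqref{eq:spread}, we may assume that $b'-b<c_0/4$, and take $\gamma<c_0/8$. Let type $t$ deviate to $b'+\gamma$, which is feasible by \eqref{eq:margin}. Her bid rises by at most $b'-b+2\gamma$, so $t-\alpha(b'+\gamma)\ge c_0/2$. She turns a loss into a win whenever $\beta_1\in[b,b']$ and all bidders other than $1$ and $j$ bid below $b$. By \eqref{eq:gain}, \eqref{O1} and $\prod_lF(\tau_l)>2/5$,
\[
\frac{c_0}2\cdot\frac9{11}\cdot\frac25\cdot\mu\{\beta_1\in[b,b']\}\le b'-b+2\gamma .
\]
Letting $\gamma\downarrow0$ proves \eqref{eq:spread}.

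Write $|\cdot|$ for Lebesgue outer measure, and let $L$ be an interval. By \eqref{eq:bidlip}, the bids of the types $s\in S$ with $\theta(s)\in L$ differ by at most $4|L|$. Apply \eqref{eq:spread} to an increasing sequence of intervals whose endpoints are such bids and whose union contains all such bids. This gives $\mu\{s\in S:\theta(s)\in L\}\le C|L|$. Covering $\theta(S)$ by intervals, we obtain
\begin{equation}\label{eq:mass}
\mu(S)\le C\,|\theta(S)|.
\end{equation}

\paragraph{Step 4} \emph{Bidder 1's incentives make $\theta(S)$ small.}
We now regard $S$ as a subset of $[0,1]$ through the coordinate $x$. For a box $B$, let $Q(x,B)=\int_Bp\,\dd\nu$. For $x'\in S$ with bid $b'$ and box $B'$, the payoff of type $x$ from imitating $x'$ is
\[
W(x;x')=(s-\alpha b')Q(x,B')-(1-\alpha)b',\qquad s=1-\delta+\delta x.
\]
Subscripts denote derivatives in the first argument. By \eqref{eq:box} and \eqref{O2}, $|Q_x|\le2\delta$ and $|Q_{xx}|\le\delta$. Since
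\[
W_x=\delta Q+(s-\alpha b')Q_x,\qquad W_{xx}=2\delta Q_x+(s-\alpha b')Q_{xx},
\]
we have $|W_x|\le3\delta$ and $|W_{xx}|\le2\delta$.

Each function $x\mapsto W(x;x')+\delta x^2$ is therefore convex. At $x\in S$, their upper envelope is attained by $x'=x$. So $W_x(x;x)+2\delta x$ is a subgradient of the envelope, and is nondecreasing on $S$. Hence the function
\[
Y(x)=W_x(x;x)+3\delta x\in[-3\delta,6\delta]
\]
satisfies $Y(x')-Y(x)\ge\delta(x'-x)$ for $x<x'$ in $S$. In particular, $Y$ is injective. For such $x<x'$, we also get
\begin{align}
|W_x(x;x')-W_x(x;x)|&\le2\delta(x'-x)+\bigl(Y(x')-Y(x)\bigr)+3\delta(x'-x)\notag\\
&\le6\bigl(Y(x')-Y(x)\bigr).\label{eq:upper}
\end{align}

We next bound the left side from below. Let $(b,B,\theta)$ and $(b',B',\theta')$ belong to $x$ and $x'$. Then
\begin{align*}
W_x(x;x')-W_x(x;x)={}&\delta\,[Q(x,B')-Q(x,B)]-\alpha(b'-b)Q_x(x,B')\\
&+(s-\alpha b)\,[Q_x(x,B')-Q_x(x,B)].
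\end{align*}
The boxes are nested, so their symmetric difference has $\nu$-measure $|\theta'-\theta|$. The first term is thus at most $\frac{11}{10}\delta|\theta'-\theta|$ in absolute value. By \eqref{eq:bidlip}, the second is at most $8\delta|\theta'-\theta|$. By \eqref{eq:box} and \eqref{O2}, the last bracket differs from $\varepsilon\int_\theta^{\theta'}\cos(2\pi Nu)\,\dd u$ by at most $\delta|\theta'-\theta|$.

Let $L_1,L_2,\dots$ be the finitely many component intervals of
\[
\{u\in[0,1]:|\cos(2\pi Nu)|\ge N^{-1/2}\}.
\]
The cosine has constant sign on each of them. The rest of $[0,1]$ has measure $\frac2\pi\arcsin N^{-1/2}\le N^{-1/2}$. Suppose that $\theta$ and $\theta'$ lie in the same $L_l$. Using \eqref{eq:margin}, $\varepsilon=N\delta$ and $\sqrt N\ge44$, we obtain
\begin{equation}\label{eq:lower}
|W_x(x;x')-W_x(x;x)|\ge\delta\Bigl(\frac{\sqrt N}2-11\Bigr)|\theta'-\theta|\ge\frac{\delta\sqrt N}4\,|\theta'-\theta|.
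\end{equation}

Let $S^l=\{x\in S:\theta(x)\in L_l\}$. By \eqref{eq:upper} and \eqref{eq:lower}, $\theta(S^l)$ is the image of $Y(S^l)$ under a map with Lipschitz constant $24/(\delta\sqrt N)$. The sets $S^l$ are disjoint, because each type makes a single bid. Since $Y$ is injective and Borel, the sets $Y(S^l)$ are disjoint Borel subsets of an interval of length $9\delta$. Therefore
\[
|\theta(S)|\le\frac1{\sqrt N}+\frac{24}{\delta\sqrt N}\sum_l|Y(S^l)|\le\frac{217}{\sqrt N}.
\]
Together with \eqref{eq:mass}, this gives $1/2<\mu(S)\le217C/\sqrt N$. The constant $C$ depends only on $n$ and $f$, so this is impossible if $N$ was chosen large enough. Hence no $q\in\cO$ admits a pure-strategy equilibrium in either auction.

For $2\le r\le\infty$, the set $\cO\cap\cP^r$ is nonempty and open in the Baire space $\cP^r$. So existence of a pure-strategy equilibrium is not generic there. With part (a), this proves the last assertion of the theorem. \qed

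\end{document}
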